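# Robust Assortment Optimization Under Ranking-based Choice Models: Arbitrary Constraints, Approximation Schemes, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of choosing an assortment with the largest worst-case revenue over the ranking-based choice models that fit the sales of $M$ past assortments. Sturt (2025) identified a collection of assortments that contains an optimal solution when the firm faces no constraints. We strengthen his theorem to a formula for the worst-case revenue of every assortment. For fixed $M$, the formula gives a polynomial-time algorithm under any constraints over which linear optimization is tractable. For the unconstrained problem with exactly fitted data, we construct a list of assortments that contains a near-optimal one and whose length does not depend on the number of products. We also give a polynomial-time approximation scheme for arbitrarily many nested past assortments. Finally, we prove that the nested case is NP-hard, and that under the Exponential Time Hypothesis the exponent $2^M$ in Sturt's running time is optimal up to a factor polynomial in $M$.

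## 1. Introduction

A ranking-based choice model describes a market by a probability distribution over preference lists. Each customer buys the first available product on her list. The model makes no parametric assumption about substitution, and for the same reason a firm's sales records seldom determine it. Two distributions can agree on every assortment that the firm has tried and disagree sharply on the next one.

### 1.1. The Robust Optimization Problem

Farias, Jagabathula, and Shah (2013) proposed valuing an assortment $S$ by its smallest expected revenue $W(S)$ among all models that fit the data. A firm whose feasible assortments form a collection $\mathcal F$ then solves

$$\max_{S\in\mathcal F}W(S).\tag{RO}$$

The first algorithms for (RO) are due to Sturt (2025). His main theorem says that, without constraints, some optimal assortment belongs to a collection $\widehat{\mathcal S}$ that generalizes the revenue-ordered assortments. With $n$ products, this collection has at most $(n+2)^{2^M}$ members, so it can be searched in polynomial time for fixed $M$. For nested past assortments he gives a compact mixed-integer formulation, which also accepts side constraints.

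To our knowledge, these remain the best algorithmic results for (RO). Sturt (2026) returns to the same uncertainty set with a different decision criterion. Other robust assortment models use different uncertainty sets (Rusmevichientong and Topaloglu 2012, Lu et al. 2026). Jagabathula and Rusmevichientong (2019) and Chang, Saito, and Zhu (2026b) study the fitting of a ranking-based model, which is NP-hard in general. Aouad et al. (2018) prove that optimizing under a known model is hard to approximate. These hardness results do not settle the nested case of (RO) or the dependence on $M$.

### 1.2. Main Questions

A limit on the number of displayed products can make every member of $\widehat{\mathcal S}$ infeasible. This leads to our first question.

**Question 1.** *Do optimal assortments have a tractable structure under constraints?*

The bound $(n+2)^{2^M}$ is large even for small $M$, and a mixed-integer formulation carries no polynomial running-time guarantee. We therefore ask what a small loss of revenue can buy.

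**Question 2.** *Can near-optimal assortments be found from far fewer candidates, or in polynomial time when $M$ grows?*

Our last question is whether exact algorithms could do equally well.

**Question 3.** *Is an exponent of order $2^M$ necessary, and is the nested case solvable in polynomial time?*

### 1.3. Contributions

First, we answer Question 1 by showing that $W$ is the upper envelope of a short list of nondecreasing affine functions, each defined on the subsets of a member of $\widehat{\mathcal S}$ (Theorem 1 in §3). Sturt's theorem is the unconstrained consequence of this formula. Under arbitrary constraints, the formula reduces (RO) with fixed $M$ to polynomially many linear optimization problems over $\mathcal F$ (Theorem 2 in §4.1).

Second, we answer Question 2 for the unconstrained problem with exactly fitted data. A list of at most $(M2^M/\varepsilon+3)^{2^M}$ assortments contains a $(1-\varepsilon)$-optimal one, whatever the number of products and their prices (Theorem 3 in §4.2). Nested past assortments admit a polynomial-time approximation scheme with $M$ part of the input (Theorem 4 in §4.3).

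Third, we answer Question 3 (Theorem 5 in §5). The nested case is NP-hard and has no fully polynomial-time approximation scheme unless P = NP. Under the Exponential Time Hypothesis (ETH), no algorithm for the general case has exponent $O(2^M/M^4)$.

We use several known ideas. The representation of rankings by paths goes back to Fiorini (2004). Our network is the analogue for assortments of the network on subsets of budgets in Chang, Saito, and Zhu (2026a), and Sturt uses a different network in the nested case. Enumerating linear objectives through edge directions and a hyperplane arrangement follows Onn and Rothblum (2004). Geometric rounding of prices is standard. The general lower bound rests on a theorem of Marx (2010). All proofs are in the appendices.

*Notation.* We write $|I|$ for the encoding length of an instance, $a^+=\max\{a,0\}$, and $\mathbb I\{\cdot\}$ for an indicator. The symbol $\varphi(M)$ denotes a computable function of $M$ alone.

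## 2. Problem Setting

The products are $\mathcal N_0=\{0,\dots,n\}$, where $0$ is the no-purchase option. Revenues satisfy $r_j\ge0$ and $r_0=0$. We allow ties and let $K\le n+1$ be the number of distinct revenues. Let $\mathcal S=\{S\subseteq\mathcal N_0:0\in S\}$ and $\emptyset\ne\mathcal F\subseteq\mathcal S$. The problem is *unconstrained* if $\mathcal F=\mathcal S$.

The past assortments are nonempty sets $S_m\subseteq\mathcal N_0$, indexed by $\mathcal M=\{1,\dots,M\}$. A fraction $v_{m,j}$ of the customers who saw $S_m$ chose $j$. For a ranking $\sigma$ of $\mathcal N_0$, let $\sigma[S]$ be its most preferred product in $S$. Given a radius $\eta\ge0$ and the $\ell_1$ or $\ell_\infty$ norm, let $\mathcal U$ be the set of distributions $\lambda$ over rankings with

$$\Big\|\big(\mathbb P_\lambda(\sigma[S_m]=j)-v_{m,j}\big)_{m\in\mathcal M,\,j\in S_m}\Big\|\le\eta .$$

We assume that the data are rational and that $\mathcal U\neq\emptyset$. The worst-case revenue is $W(S)=\min_{\lambda\in\mathcal U}\mathbb E_\lambda[r_{\sigma[S]}]$, and $\mathrm{OPT}$ is the optimal value of (RO).

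The *history* of product $j$ is $\mathcal M_j=\{m:j\in S_m\}$. A *state* is a union of histories, including the empty union. Let $d$ be the number of states other than $\mathcal M$. Always $d\le2^M-1$, and $d\le M$ when the past assortments are nested. Sturt's collection is

$$\widehat{\mathcal S}=\{S\in\mathcal S:\ i\in S,\ r_i<r_j,\ \mathcal M_i\subseteq\mathcal M_j\ \Longrightarrow\ j\in S\}.$$

## 3. Characterization of Optimal Assortments Under Arbitrary Constraints

Our main result describes the whole objective function of (RO).

**Theorem 1.** *There is a list of at most $\varphi(M)K^{2d+1}$ triples $(\widehat S_k,b_k,w_k)$, with $\widehat S_k\in\widehat{\mathcal S}$, $b_k\in\mathbb Q$, and weights $w_{k,j}\ge0$ for $j\in\widehat S_k$, such that*

$$W(S)=\max_{k:\ S\subseteq\widehat S_k}\Big\{b_k+\sum_{j\in S}w_{k,j}\Big\}\qquad\text{for every }S\in\mathcal S.$$

*The list can be computed in time $\varphi(M)K^{2d+1}|I|^{O(1)}$.*

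### 3.1. Answer to Question 1

Interchanging the maximizations over $S$ and $k$ gives the following.

**Corollary 1.** *For every $\mathcal F$ there is an index $k$ such that $\widehat S_k$ has a feasible subset, and every feasible subset of $\widehat S_k$ of maximum $w_k$-weight is optimal for (RO).*

When $\mathcal F=\mathcal S$, the set $\widehat S_k$ itself has maximum weight, and we recover Theorem 1 of Sturt (2025). In general, the member of $\widehat{\mathcal S}$ says which products are eligible, and the weights say which of them to keep. The same list serves all constraint sets.

The linear optimization step cannot be avoided. If $M=1$, $S_1=\mathcal N_0$ and $\eta=0$, then $W(S)=\sum_{j\in S}r_jv_{1,j}$, which is an arbitrary nonnegative linear function of the products offered.

### 3.2. Overview of Proof of Theorem 1

Write $A+j=A\cup\mathcal M_j$. Form an acyclic network on the states, with an arc $(A,j)$ from $A$ to $A+j$ whenever $\mathcal M_j\not\subseteq A$.

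Read a ranking from the top, starting at state $\emptyset$. When product $j$ is read at state $A$, it is *skipped* if $\mathcal M_j\subseteq A$. Otherwise the arc $(A,j)$ is traversed. This produces the *path* of the ranking, which ends at $\mathcal M$. The current state lists the past assortments in which the customer's choice is already determined. Hence

$$\sigma[S_m]=j\iff\text{the path of $\sigma$ has an arc $(A,j)$ with }m\in\mathcal M_j\setminus A.\tag{1}$$

Every path from $\emptyset$ to $\mathcal M$ arises in this way, by ranking its products first.

Let $z_{A,j}$ be the flow of customers on an arc, and let $f_{A,j}$ be the part of it that has not read a product of $S$ before $j$. For each product $j$, let $P_j$ be the polytope in the variables $z_{A,j},f_{A,j},e_{m,j}$ given by

$$0\le f_{A,j}\le z_{A,j}\ \text{ for all arcs }(A,j),\qquad\Big|\sum_{A\not\ni m}z_{A,j}-v_{m,j}\Big|\le e_{m,j}\le\eta\ \text{ for all }m\in\mathcal M_j.$$

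Purchases of skipped products are recorded by variables $g_{A,j}\ge0$, defined for $j\in S$ and states $A\ne\mathcal M$ with $\mathcal M_j\subseteq A$. Put $\bar\eta=\eta$ for the $\ell_1$ norm and $\bar\eta=\eta\sum_m|S_m|$ for the $\ell_\infty$ norm.

**Proposition 1.** *$W(S)$ is the minimum of $\sum_{j\in S}r_j\big(\sum_Af_{A,j}+\sum_Ag_{A,j}\big)$ over $(z,f,e)\in\prod_jP_j$ and $g\ge0$, subject to $\sum e_{m,j}\le\bar\eta$ and, for every state $A\ne\mathcal M$,*

$$\sum_jz_{A,j}=\mathbb I\{A=\emptyset\}+\sum_{(B,j):\,B+j=A}z_{B,j},\tag{2}$$

$$\sum_jf_{A,j}+\sum_jg_{A,j}=\mathbb I\{A=\emptyset\}+\sum_{(B,j):\,B+j=A,\ j\notin S}f_{B,j}.\tag{3}$$

Only $2d+1$ constraints link different products. Give them multipliers $y=(\mu,\pi,\gamma)\in\mathbb R^{2d+1}$, with the convention $\mu_{\mathcal M}=\pi_{\mathcal M}=0$. Define

$$h_j^{\rm in}(y)=\min_{P_j}\Big\{\sum_A\big[(\mu_{A+j}-\mu_A)z_{A,j}+(r_j-\pi_A)f_{A,j}\big]+\gamma\sum_me_{m,j}\Big\},$$

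and define $h_j^{\rm out}(y)$ in the same way with $\pi_{A+j}$ in place of $r_j$. Finally, let

$$L(S,y)=\mu_\emptyset+\pi_\emptyset-\gamma\bar\eta+\sum_{j\in S}h_j^{\rm in}(y)+\sum_{j\notin S}h_j^{\rm out}(y),$$

$$S^\pi=\{j:\ r_j\ge\pi_A\text{ for every state }A\supseteq\mathcal M_j\}.$$

**Proposition 2.** *For every $S\in\mathcal S$, $W(S)=\max\{L(S,y):\gamma\ge0,\ S\subseteq S^\pi\}$.*

For fixed $y$, the function $L(\cdot,y)$ is affine and is nondecreasing on the subsets of $S^\pi$. The last step of the proof restricts $y$ to the vertices of a hyperplane arrangement that does not depend on $S$. The details are in Appendix A.

## 4. Algorithms

### 4.1. Polynomial-Time Algorithm Under Constraints

A *linear oracle* for $\mathcal F$ takes rational weights on the products and returns a member of $\mathcal F$ of maximum weight. Let $r_{\min}$ and $r_{\max}$ be the smallest and largest positive revenues.

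**Theorem 2.** *For every $\eta\ge0$, (RO) can be solved with $\varphi(M)K^{2d+1}$ calls to a linear oracle and $\varphi(M)K^{2d+1}|I|^{O(1)}$ additional time. For a $(1-\varepsilon)$-optimal solution, $K$ can be replaced by $2+\log_{1+\varepsilon}(r_{\max}/r_{\min})$.*

For fixed $M$, the problem is therefore solvable in polynomial time under a cardinality limit, a matroid constraint, an intersection of two matroids, or totally unimodular constraints. The same holds for a shelf-space budget with polynomially bounded integer sizes. For unconstrained instances with distinct revenues, the exponent $2d+1$ can be about twice Sturt's. Our gains in that case come from the next two results.

### 4.2. A List Whose Length Is Independent of the Number of Products

The rest of §4 uses the following assumption.

**Assumption 1.** $\mathcal F=\mathcal S$, $\eta=0$, every past assortment contains $0$, and every product belongs to some past assortment.

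The last condition loses no generality. A product with empty history has weight zero in the construction of Theorem 1, so removing it never lowers $W$.

**Theorem 3.** *Under Assumption 1, for every $\varepsilon\in(0,1)$ there is an explicit list of at most $(dM/\varepsilon+3)^d$ assortments, one of which satisfies $W(S)\ge(1-\varepsilon)\mathrm{OPT}$. It can be found in time $(dM/\varepsilon+3)^d(d|I|/\varepsilon)^{O(1)}$.*

Thus the exponent of $n$ no longer depends on $M$. Each assortment on the list uses one price threshold per history, and the thresholds come from a grid fitted to the observed sales.

### 4.3. Approximation Scheme for Nested Past Assortments

**Theorem 4.** *Under Assumption 1, if $S_1\subset\dots\subset S_M$, then for every $\varepsilon\in(0,1/2)$ a $(1-\varepsilon)$-optimal assortment can be found in time $M^{O(\varepsilon^{-1}\log(1/\varepsilon))}(|I|/\varepsilon)^{O(1)}$.*

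The proof shows that, for nested assortments, the worst case can be computed separately at each price level. It then shows that decisions at distant price levels interact weakly, which permits dynamic programming.

## 5. Answer to Question 3

ETH states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$.

**Theorem 5.** *The following hold even under Assumption 1 and with distinct revenues.*

*(a) With nested past assortments, (RO) is NP-hard, and it has no fully polynomial-time approximation scheme unless P = NP.*

*(b) Under ETH, the nested case cannot be solved in time $\varphi(M)|I|^{o(M)}$.*

*(c) Under ETH, no algorithm finds a $(1-\varepsilon)$-optimal assortment for general past assortments in time $\varphi(M)(|I|/\varepsilon)^{O(2^M/M^4)}$. In particular, (RO) cannot be solved in time $\varphi(M)|I|^{O(2^M/M^4)}$.*

By part (a), Theorem 4 cannot be made fully polynomial. By part (b), the exponent $2d+1$ in Theorem 2 is optimal up to a constant factor as a function of $d$. By part (c), the exponents in Theorems 2 and 3 and in Sturt's algorithm are optimal up to a factor polynomial in $M$.

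The difficulty lies in choosing the assortment. Proposition 1 evaluates a given assortment in time polynomial in $d$ and $|I|$.

## 6. Conclusion and Future Research

For a fixed number of past assortments, robust assortment optimization reduces to linear optimization over the firm's constraints. The exponent of this reduction is close to the best possible, but it can be avoided by accepting a small loss of revenue.

Three questions remain open. We do not know whether Theorem 4 extends to $\eta>0$. The factor $M^4$ in Theorem 5(c) may be removable. Finally, the function $\varphi$ in our proof of Theorem 1 is very large, so a practical method would need a more selective search over the multipliers.

## References

Aouad A, Farias V, Levi R, Segev D (2018) The approximability of assortment optimization under ranking preferences. *Oper. Res.* 66(6).

Chang H, Saito K, Zhu M (2026a) Random utility models in the consumption-budget setting: Vertex and network-flow characterizations. arXiv:2611.17692.

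Chang H, Saito K, Zhu M (2026b) Alternative computational formulations for testing discrete-choice random utility models: Half-space and network-flow formulations. arXiv:2611.19177.

Farias VF, Jagabathula S, Shah D (2013) A nonparametric approach to modeling choice with limited data. *Management Sci.* 59(2).

Fiorini S (2004) A short proof of a theorem of Falmagne. *J. Math. Psych.* 48(1).

Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63(4).

Jagabathula S, Rusmevichientong P (2019) The limit of rationality in choice modeling: Formulation, computation, and implications. *Management Sci.* 65(5).

Lu M, Han Y, Zhong H, Zhou Z, Blanchet J (2026) Robust assortment optimization from observational data. arXiv:2602.10696.

Marx D (2010) Can you beat treewidth? *Theory of Computing* 6:85–112.

Onn S, Rothblum UG (2004) Convex combinatorial optimization. *Discrete Comput. Geom.* 32.

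Rusmevichientong P, Topaloglu H (2012) Robust assortment optimization in revenue management under the multinomial logit choice model. *Oper. Res.* 60(4).

Sturt B (2025) The value of robust assortment optimization under ranking-based choice models. *Management Sci.* Preprint arXiv:2112.05010.

Sturt B (2026) The value of human expertise. arXiv:2608.26051.

## Appendix A. Proofs of Results from §3

### A.1. Proof of Proposition 1

Let $\lambda\in\mathcal U$. Define $z$ and $f$ as the probabilities described in §3.2. Let $g_{A,j}$ be the probability that $\sigma[S]=j$ and $j$ is skipped at $A$. Let $e_{m,j}$ be the absolute fitting error.

The constraints of $P_j$ and the bound on $\sum e_{m,j}$ follow from (1). Equation (2) is flow conservation. Both sides of (3) equal the probability of reaching $A$ without having read a product of $S$. The objective counts every purchase except those of products skipped at state $\mathcal M$. So the minimum is at most $W(S)$.

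Conversely, take a feasible solution. Make an upper and a lower copy of each state, and send flow as follows:

- $f_{A,j}$ from upper $A$ to upper $A+j$ if $j\notin S$, and to lower $A+j$ if $j\in S$;
- $g_{A,j}$ from upper $A$ to lower $A$;
- $z_{A,j}-f_{A,j}$ from lower $A$ to lower $A+j$.

Label each of these arcs by $j$. Equation (3) gives conservation in the upper copy, and (2) minus (3) gives it in the lower copy. The network is acyclic, so the flow is a mixture of paths from upper $\emptyset$ to a copy of $\mathcal M$.

The labels on such a path are distinct. Indeed, after a label $j$ the state contains $\mathcal M_j$, so $j$ could recur only on a $g$-arc. But a $g$-arc has its label in $S$, and all earlier labels are outside $S$.

Rank the labels in order, then $0$ if it is not yet listed, then the remaining products. The resulting distribution has arc flows $z$, so it lies in $\mathcal U$ by (1). A customer whose path changes copies buys from $S$ the label of the arc where it does so. Any other customer buys $0$. The expected revenue thus equals the objective value. ∎

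### A.2. Proof of Proposition 2

Add to the objective $\mu_A$ times the right side minus the left side of (2), and $\pi_A$ times the same difference for (3). Also add $\gamma(\sum e_{m,j}-\bar\eta)$ with $\gamma\ge0$.

The coefficient of $g_{A,j}$ becomes $r_j-\pi_A$. Since $r_j\ge0=\pi_{\mathcal M}$, the minimum over $g\ge0$ is zero if $S\subseteq S^\pi$ and is $-\infty$ otherwise. The remaining minimization separates over the polytopes $P_j$ and has value $L(S,y)$. Linear programming duality gives the claim, including attainment of the maximum. ∎

### A.3. Proof of Theorem 1

Let $D=2d+M$. Let $\mathcal H$ consist of all hyperplanes $a^\top y+a_0r=0$ in $\mathbb R^{2d+1}$, where $r$ is one of the $K$ revenues, $a\ne0$, and $a_0$ and the entries of $a$ are integers of absolute value at most $D!$. Let $Y$ be the set of points determined by $2d+1$ of these hyperplanes with independent normals. Then $|Y|\le\varphi(M)K^{2d+1}$.

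We first show that $h_j^{\rm in}$ and $h_j^{\rm out}$ are affine on the closure of each open cell of $\mathcal H$. The polytope $P_j$ has at most $D$ variables and a constraint matrix with entries in $\{0,\pm1\}$. By Cramer's rule, each of its edges has an integer direction with entries at most $(D-1)!$ in absolute value.

In both objectives, the cost of each variable is a $\{0,\pm1\}$-combination of $r_j$ and the coordinates of $y$. The cost of an edge direction is therefore $a^\top y+a_0r_j$ with integer coefficients at most $D!$ in absolute value, and its sign is constant on the cell. These signs determine which vertices of $P_j$ are optimal. One vertex is thus optimal throughout the cell, and by continuity on its closure. This proves the claim.

Now fix $S$. The domain $\{y:\gamma\ge0,\ S\subseteq S^\pi\}$ is a full-dimensional polyhedron bounded by hyperplanes of $\mathcal H$, so it is a union of closed cells. The maximum in Proposition 2 is attained in one of them. That cell contains no line, because $\mathcal H$ includes the coordinate hyperplanes. Since $L(S,\cdot)$ is affine on the cell, the maximum is attained at a vertex, which belongs to $Y$.

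For each $y\in Y$ with $\gamma\ge0$ and $0\in S^\pi$, form the triple

$$\widehat S=S^\pi,\qquad b=\mu_\emptyset+\pi_\emptyset-\gamma\bar\eta+\sum_{j\in\mathcal N_0}h_j^{\rm out}(y),\qquad w_j=h_j^{\rm in}(y)-h_j^{\rm out}(y).$$

These triples give the stated formula. If $j\in S^\pi$, then $r_j\ge\pi_{A+j}$ for every arc $(A,j)$. Since $f\ge0$, it follows that $w_j\ge0$. The definition of $S^\pi$ also gives

$$i\in S^\pi,\quad r_i\le r_j,\quad\mathcal M_i\subseteq\mathcal M_j\quad\Longrightarrow\quad j\in S^\pi,\tag{4}$$

so $S^\pi\in\widehat{\mathcal S}$. Each triple is computed from one linear system and $2(n+1)$ linear programs. ∎

## Appendix B. Proofs of Results from §4

### B.1. Proof of Theorem 2

For each triple, call the oracle with weights $w_{k,j}$ on $\widehat S_k$ and weight $-1-\sum_{j\in\widehat S_k}w_{k,j}$ on every other product. If $\widehat S_k$ has a feasible subset, the oracle returns one of maximum weight. Otherwise it returns a set not contained in $\widehat S_k$, which we discard. By Theorem 1, the retained set with the largest value of $b_k+\sum_{j\in S}w_{k,j}$ is optimal.

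For the second claim, group the positive revenues into intervals $[r_{\min}(1+\varepsilon)^k,r_{\min}(1+\varepsilon)^{k+1})$ and replace each by the smallest revenue in its group. This leaves $\mathcal U$ unchanged and lowers each $W(S)$ by a factor of at most $1+\varepsilon$. Solve the rounded instance exactly. ∎

### B.2. Proof of Theorem 3

Let $G(\theta)=\sum_m\sum_{j:r_j>\theta}v_{m,j}$. Then $\int_0^\infty G=\sum_mW(S_m)\le M\cdot\mathrm{OPT}$. Put $N=\lceil dM/\varepsilon\rceil$, and choose $N+1$ grid points that divide $[0,r_{\max}]$ into $N$ intervals on which $G$ has equal integrals.

Assign to each history a threshold that is a grid point or $\infty$. Offer $0$ and every product whose revenue is at least the threshold of its history. There are at most $d$ histories, so this gives at most $(N+2)^d$ assortments. Each can be evaluated by Proposition 1.

Let $S^*$ be optimal. For each history $T$ represented in $S^*$, let $j_T$ be a cheapest product of $S^*$ with history $T$, and let $t_T$ be the largest grid point not exceeding $r_{j_T}$. Give the other histories the threshold $\infty$. The resulting assortment $S'$ contains $S^*$. The set $\Theta=\bigcup_T[t_T,r_{j_T}]$ satisfies $\int_\Theta G\le\varepsilon\,\mathrm{OPT}$.

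For a ranking $\sigma$, let $\rho=\max_mr_{\sigma[S_m]}$. We claim that some ranking $\sigma'$ with the same path satisfies

$$r_{\sigma'[S^*]}\le r_{\sigma[S']}+\big|\Theta\cap[0,\rho]\big|,\tag{5}$$

where $|\cdot|$ denotes length. Let $j=\sigma[S']$. If $j\in S^*$, take $\sigma'=\sigma$.

Otherwise let $T=\mathcal M_j$. Then $j_T$ exists and is ranked below $j$, so it is skipped. Moving it to the position directly after $j$ preserves the path and makes it the choice from $S^*$. Alternatively, ranking the products of the path first and $0$ next preserves the path and yields revenue at most $\rho$. The cheaper option yields at most

$$\min\{r_{j_T},\rho\}\le t_T+\big|\Theta\cap[0,\rho]\big|.$$

Since $t_T\le r_j$, this proves (5).

Apply the map $\sigma\mapsto\sigma'$ to a worst-case model for $S'$. The image lies in $\mathcal U$, and $\mathbb P(\rho>\theta)\le G(\theta)$ by the union bound. Taking expectations in (5) gives $\mathrm{OPT}\le W(S')+\varepsilon\,\mathrm{OPT}$. ∎

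### B.3. Proof of Theorem 4

The *block* of product $j$ is the least $m$ with $j\in S_m$. The states are $A_m=\{m+1,\dots,M\}$ for $0\le m\le M$. By (1), a distribution lies in $\mathcal U$ exactly when its arc flows are

$$z_{A_m,j}=v_{m,j}-v_{m+1,j}\qquad(j\in S_m),\tag{6}$$

where $v_{M+1,j}=0$.

We also use an observation of Sturt (2025, Lemma 10). A tuple $(i_1,\dots,i_M)$ consists of the past choices of some ranking exactly when $i_1\in S_1$ and $i_{m+1}\in\{i_m\}\cup(S_{m+1}\setminus S_m)$ for all $m<M$. Such a tuple is realized by a ranking that begins $i_M,\dots,i_1$, with repetitions deleted.

**Lemma 1.** *For every $S\in\mathcal S$, $W(S)=\int_0^\infty\min_{\lambda\in\mathcal U}\mathbb P_\lambda(r_{\sigma[S]}>\theta)\,d\theta$.*

*Proof.* The inequality $\ge$ is immediate. For the other direction, note that $z$ is fixed by (6) and satisfies (2), and that $e=0$. Hence $\mu$ and $\gamma$ drop out of $L$, leaving

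$$L(S,y)=\pi_\emptyset-\sum_{j\in S}\sum_Az_{A,j}(\pi_A-r_j)^+-\sum_{j\notin S}\sum_Az_{A,j}(\pi_A-\pi_{A+j})^+.$$

Take an optimal $\pi$. For $\theta\ge0$, replace each $\pi_A$ by $\mathbb I\{\pi_A>\theta\}$ and each $r_j$ by $\mathbb I\{r_j>\theta\}$, and call the resulting value $L_\theta$. The condition $S\subseteq S^\pi$ is preserved. Proposition 2, applied to the new revenues, shows that the integrand is at least $L_\theta$.

Finally, $\int_0^\infty\mathbb I\{\pi_\emptyset>\theta\}\,d\theta\ge\pi_\emptyset$, and $\int_0^\infty(\mathbb I\{a>\theta\}-\mathbb I\{b>\theta\})^+d\theta\le(a-b)^+$ for all real $a,b$. So $\int_0^\infty L_\theta\,d\theta\ge W(S)$. ∎

We may assume that $1/\varepsilon$ is an integer. Round the revenues down to the values $\theta_0=0$ and $\theta_k=r_{\min}(1+\varepsilon)^{k-1}$ for $1\le k\le J$, where $J=O(|I|/\varepsilon)$. This loses a factor of at most $1+\varepsilon$, and we work with the rounded instance from now on. Product $j$ has *level* $\ell(j)=k$ if $r_j=\theta_k$. Put $\Delta_k=\theta_k-\theta_{k-1}$.

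For a sequence $\mathbf m$ with $1\le m_0\le\dots\le m_J\le M$, let

$$S(\mathbf m)=\{j:\ j\in S_{m_{\ell(j)}}\}.$$

Call $\mathbf m$ *tight* if each $m_k$ is the largest block among the products of $S(\mathbf m)$ of level at most $k$. By the proof of Theorem 1, some $S^\pi$ is optimal. By (4), it equals $S(\mathbf m^*)$ for a tight sequence $\mathbf m^*$.

Given $\mathbf m$, let $E_k$ be the event that $\ell(\sigma[S_m])\ge k$ for some $m\in[m_{k-1},m_k]$. Define

$$Q_{k,l}=\min_{\lambda\in\mathcal U}\mathbb P_\lambda(E_k\cup\dots\cup E_l),\qquad\Phi(\mathbf m)=\sum_{k=1}^J\Delta_kQ_{k,J}.$$

**Lemma 2.** *$W(S(\mathbf m))\ge\Phi(\mathbf m)$, with equality if $\mathbf m$ is tight.*

*Proof.* Write $S=S(\mathbf m)$. Suppose that $E_l$ holds for some $l\ge k$, witnessed by $j=\sigma[S_m]$. Then $j\in S_{m_l}\subseteq S_{m_{\ell(j)}}$, so $j\in S$. Every product of $S$ of level below $k$ lies in $S_{m_{k-1}}\subseteq S_m$ and is therefore ranked below $j$. Thus $\ell(\sigma[S])\ge k$, which proves the inequality.

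Now let $\mathbf m$ be tight. Consider a ranking with past choices $i_1,\dots,i_M$ for which none of $E_k,\dots,E_J$ holds. Put $m=m_{k-1}$, so that $\ell(i_m)<k$.

No past choice $j$ with block $b>m$ belongs to $S$. If one did, the least $l$ with $b\le m_l$ would satisfy $k\le l\le\ell(j)$, and $i_b=j$ would witness $E_l$.

By tightness, some $j^*\in S$ has block $m$ and level below $k$. A ranking that begins

$$i_M,\dots,i_m,\ j^*,\ i_{m-1},\dots,i_1,$$

with repetitions deleted, has the same past choices. Its choice from $S$ is $i_m$ or $j^*$, of level below $k$. Making this replacement in a model that attains $Q_{k,J}$ shows that $\min_\lambda\mathbb P_\lambda(\ell(\sigma[S])\ge k)\le Q_{k,J}$. Lemma 1 now gives equality. ∎

Let $s=\lceil\log_{1+\varepsilon}(1/\varepsilon)\rceil$ and $\Psi(\mathbf m)=\sum_{k=1}^J\Delta_kQ_{k,\min\{k+s-1,J\}}$.

**Lemma 3.** *$(1-\varepsilon)\Phi(\mathbf m)\le\Psi(\mathbf m)\le\Phi(\mathbf m)$.*

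*Proof.* The upper bound is clear, and $\Psi=\Phi$ if $J\le s$. For $k\le J-s$, we claim that

$$Q_{k,J}\le Q_{k,k+s-1}+Q_{k+s,J}.\tag{7}$$

Put $m=m_{k+s-1}$. The event in the first term on the right depends only on $(i_1,\dots,i_m)$, and the event in the second only on $(i_m,\dots,i_M)$. Take a minimizing model for each term. Draw $i_m$ from $v_m$. Conditionally on $i_m$, draw the earlier choices from the first model and the later choices from the second. The resulting tuple is realizable, because realizability restricts only consecutive pairs. It has the required marginals, so the union bound gives (7).

It follows that $\Phi-\Psi\le\sum_{k=1}^{J-s}\Delta_kQ_{k+s,J}$. We have $\Delta_k=(1+\varepsilon)^{-s}\Delta_{k+s}$ for $k\ge2$, and $\Delta_1=(1+\varepsilon)^{-s}\sum_{l=1}^{s+1}\Delta_l$. Since $Q_{l,J}$ is nonincreasing in $l$, the sum is at most $(1+\varepsilon)^{-s}\Phi\le\varepsilon\Phi$. ∎

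It remains to maximize $\Psi$. By (1), the event $E_k\cup\dots\cup E_l$ says that the path uses an arc from a set determined by $m_{k-1},\dots,m_l$. The number $1-Q_{k,l}$ is the maximum flow from $\emptyset$ to $\mathcal M$ that avoids those arcs, with capacities $z$. Indeed, in any model of $\mathcal U$ the avoiding paths form such a flow. Conversely, decomposing such a flow and its complement in $z$ into paths gives a model of $\mathcal U$.

Each term of $\Psi$ is thus computable in polynomial time and depends on at most $s+1$ consecutive entries of $\mathbf m$. Dynamic programming over these entries finds a maximizer $\mathbf m$ in time $M^{O(s)}(|I|/\varepsilon)^{O(1)}$. By Lemmas 2 and 3,

$$W(S(\mathbf m))\ge\Psi(\mathbf m)\ge\Psi(\mathbf m^*)\ge(1-\varepsilon)W(S(\mathbf m^*)).$$

With the rounding included, the ratio is at least $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

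## Appendix C. Proof of Theorem 5

### C.1. A Common Reduction

All three parts use the following *selection problem*. Each variable $x_k$, $k\in V$, ranges over a finite set $X_k$ of nonnegative integers. The goal is to maximize

$$F(x)=\sum_{k\in V}u_k(x_k)-\sum_{(k,l)\in\mathcal E}x_k\,C_{kl}(x_l).$$

The functions $u_k$ and $C_{kl}$ are integer-valued and given by tables, and each $C_{kl}$ is nondecreasing. By adjusting $u_k$, we may assume that $C_{kl}(\min X_l)=0$. Sums involving $C_{kl}$ below run over $(k,l)\in\mathcal E$.

A *layout* gives each variable a class $c(k)\in\{1,\dots,\nu\}$ and a subset $\Gamma_k$ of a finite set $\Omega$, subject to two conditions:

- distinct variables of the same class have sets that are incomparable under inclusion;
- if $(k,l)\in\mathcal E$, then $c(k)<c(l)$ and $\Gamma_k\subseteq\Gamma_l$.

**Proposition 3.** *A selection problem with a layout can be transformed in polynomial time into an instance of (RO) that satisfies Assumption 1, has distinct revenues, and has $M=3\nu+1+|\Omega|$. The past assortments are nested if $\Omega=\emptyset$. A maximizer of $F$ can be recovered from any $(1-\varepsilon)$-optimal assortment, where $1/\varepsilon$ is polynomial in the size of the tables and the largest absolute value in them.*

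*Proof.* **Construction.** Write $[t]=\{1,\dots,t\}$, and index the past assortments by the disjoint union $\mathcal M=[3\nu+1]\cup\Omega$. The *nodes* are the sets $\emptyset$, $\mathcal M$, and

$$U_k=[c(k)]\cup\Gamma_k,\qquad A_k=[3\nu+1-2c(k)]\cup\Gamma_k,\qquad B_k=[3\nu+2-2c(k)]\cup\Gamma_k.$$

The *layer* of a node is the number of its elements outside $\Omega$. Distinct nodes in one layer are incomparable. Moreover,

$$A_l\subseteq B_k\quad\Longrightarrow\quad l=k\ \text{ or }\ c(l)>c(k).\tag{8}$$

Let $\Xi=1+\max\bigcup_kX_k$, $\tau_k(\xi)=c(k)\Xi+\xi$, $R=(\nu+1)\Xi$, and $D_k=\sum_lC_{kl}(\max X_l)$. Let $H$ be the least positive integer with $H\ge\max_kD_k$ for which every function

$$\psi_l(\xi)=H\tau_l(\xi)-u_l(\xi)-\Xi\sum_kc(k)C_{kl}(\xi)$$

is nondecreasing on $X_l$.

The products other than $0$ are listed below. The index $\xi$ ranges over $X_l\setminus\{\max X_l\}$, and $\xi'$ is its successor in $X_l$.

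| Product | Tail | Head | Revenue | Mass |
|---|---|---|---|---|
| $p_k$ | $\emptyset$ | $U_k$ | $0$ | $H$ |
| $p'_k$ | $\emptyset$ | $U_k$ | $R$ | $D_k$ |
| $q_k$ | $U_k$ | $B_k$ | $0$ | $H$ |
| $q'_k$ | $B_k$ | $\mathcal M$ | $\tau_k(\max X_k)$ | $H$ |
| $a_{kl\xi}$, $(k,l)\in\mathcal E$ | $U_k$ | $A_l$ | $\tau_l(\xi)$ | $C_{kl}(\xi')-C_{kl}(\xi)$ |
| $o_{l\xi}$ | $\emptyset$ | $A_l$ | $\tau_l(\xi)$ | $(\psi_l(\xi')-\psi_l(\xi))/\tau_l(\xi)$ |

Each tail is contained in the corresponding head and has a smaller layer. The history of a product is its head, and $\mathcal M_0=\mathcal M$. In particular, $S_1\supseteq\dots\supseteq S_{3\nu+1}$.

Let $Z\ge1$ be the total mass of the products with tail $\emptyset$. For $j\ne0$, let $v_{m,j}$ be the mass of $j$ divided by $Z$ if $m$ lies in its head but not its tail, and zero otherwise. Let $v_{m,0}$ be the remainder. We measure groups of customers in the same units, so the whole population has mass $Z$.

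For an assignment $x$, put $C_k=\sum_lC_{kl}(x_l)$ and

$$\widetilde F(x)=\sum_k\big[RD_k+\tau_k(x_k)(H-C_k)+\psi_k(\max X_k)-\psi_k(x_k)\big].$$

Substituting the definitions of $\tau_k$ and $\psi_k$ shows that $\widetilde F-F$ is constant.

**Upper bound.** Let $S\in\mathcal S$. If $S$ contains a product with head $A_k$, let $j_k$ be a cheapest one and define $x_k$ by $r_{j_k}=\tau_k(x_k)$. Otherwise let $x_k=\max X_k$ and omit $j_k$ below. Consider the following population.

| Ranking begins with | Mass | Revenue from $S$ is at most |
|---|---|---|
| $o_{l\xi},0$ | that of $o_{l\xi}$ | $\tau_l(\xi)\,\mathbb I\{\xi\ge x_l\}$ |
| $p_k,a_{kl\xi},0$ for $\xi<x_l$ | that of $a_{kl\xi}$ | $0$ |
| $p'_k,a_{kl\xi},0$ for $\xi\ge x_l$ | that of $a_{kl\xi}$ | $R$ |
| $p'_k,q_k,q'_k,0$ | $C_k$ | $R$ |
| $p_k,q_k,j_k,q'_k,0$ | $H-C_k$ | $\tau_k(x_k)$ |

The product $j_k$ is skipped in the last row because $A_k\subseteq B_k$. For each $k$, the second and third rows have total masses $C_k$ and $D_k-C_k$. Hence each product $j\neq0$ is traversed only from its tail, by exactly its prescribed mass. The population therefore fits the data, which also shows that $v_{m,0}\ge0$ and $\mathcal U\ne\emptyset$. Summing the revenues gives

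$$Z\,W(S)\le\widetilde F(x).\tag{9}$$

**The data determine the arc flows.** Let $\lambda\in\mathcal U$. We claim that each product $j\ne0$ is almost surely traversed only from its tail, and by exactly its prescribed mass. We use induction on the layer $\ell$ of its head. Let its tail $T$ have layer $\ell'<\ell$.

Let $E$ be the event $\sigma[S_\ell]=j$. The event $\sigma[S_{\ell'+1}]=j$ implies $E$ and has the same probability, so the two agree almost surely. On $E$, every product ranked above $j$ has a head of layer below $\ell$. By induction, the state $T'$ at which $j$ is read is almost surely a node.

On $E$ we almost surely have $\ell'+1\notin T'$. We also have $T\subseteq T'$, since $v_{m,j}=0$ for $m\in T$. So $T$ and $T'$ lie in the same layer, and $T'=T$. The event $E$ then accounts for all of $v_{m,j}$, for every $m$. Outside $E$, the product $j$ is therefore almost surely skipped. This proves the claim.

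At both $U_k$ and $B_k$, the total mass of the listed products that enter equals the total mass of those that leave. Hence a path that begins with $p_k$ almost surely continues either with some $a_{kl\xi}$ or with $q_k,q'_k$.

**Lower bound.** Given $x$, let $S(x)$ consist of $0$, all $p'_k$ and $q'_k$, and all $a_{kl\xi}$ and $o_{l\xi}$ with $\xi\ge x_l$. Fix $\lambda\in\mathcal U$. All histories are nonempty, so the first product of a ranking is the first product of its path.

The customers who begin with $p'_k$ contribute $RD_k$. Those who begin with an offered $o_{l\xi}$ contribute $\psi_l(\max X_l)-\psi_l(x_l)$ in total.

Among the customers who begin with $p_k$, a mass $C_k$ continues with some $a_{kl\xi}$ that is not offered. Each of the others buys $q'_k$, an offered $a_{kl\xi}$, or an offered product skipped at $U_k$ or $B_k$. The first two have revenue at least $\tau_k(x_k)$, since $c(l)>c(k)$. A skipped offered product has its head contained in $B_k$. It is either some $p'_l$ or has a head $A_l$ as in (8), so its revenue is also at least $\tau_k(x_k)$. Therefore

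$$Z\,W(S(x))\ge\widetilde F(x).\tag{10}$$

**Recovery.** By (9) and (10), $Z\cdot\mathrm{OPT}=\max\widetilde F$. Since $F$ is integer-valued, any $S$ with $W(S)>\mathrm{OPT}-1/Z$ yields a maximizer of $F$ through (9).

Now raise the revenues of the products $j\ne0$ by distinct amounts in $(0,1/(4Z)]$. The revenues become distinct and positive, and each $W(S)$ rises by at most $1/(4Z)$. The optimal value is at most $R+1$, so $\varepsilon=1/\lceil2Z(R+1)\rceil$ suffices. Both $Z$ and $R$ are bounded by a polynomial in the stated quantities. ∎

### C.2. Proof of Parts (a) and (b)

In both parts, $V=[\nu]$, $c(k)=k$, and $\Omega=\emptyset$. The past assortments are thus nested, with $M=3\nu+1$.

For (a), take a graph on $V$ and orient its edges from smaller to larger index. Let $X_k=\{0,1\}$ and $F(x)=\sum_kx_k-2\sum_{(k,l)\in\mathcal E}x_kx_l$. The maximum of $F$ is the independence number of the graph. In Proposition 3, $1/\varepsilon$ is polynomial in $\nu$. This proves (a).

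For (b), we use the following consequence of the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the textbook reduction from 3-SAT. Under ETH, there is $\delta>0$ such that Subset Sum with $N$ integers of $O(N)$ bits has no $O(2^{\delta N})$-time algorithm.

Split the integers evenly into $\nu$ groups, and let $X_k$ be the set of subset sums of group $k$. For a target $t$, let

$$F(x)=t^2-\Big(\sum_kx_k-t\Big)^2=\sum_k(2tx_k-x_k^2)-\sum_{k<l}x_k\cdot2x_l.$$

The target is attainable exactly when $\max F=t^2$. For fixed $\nu$, the reduction runs in time $2^{O(N/\nu)}N^{O(1)}$. An algorithm with running time $\varphi(M)|I|^{o(M)}$ would therefore solve Subset Sum in time $O(2^{\delta N})$ once $\nu$ is a large enough constant. ∎

### C.3. Proof of Part (c)

The *primal graph* of a binary constraint satisfaction instance joins two variables if they share a constraint. We use the following result.

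**Theorem (Marx 2010).** *Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Suppose that binary constraint satisfaction instances $\mathcal I$ with primal graph $G\in\mathcal G$ can be solved in time $f(G)\,|\mathcal I|^{o(\mathrm{tw}(G)/\log\mathrm{tw}(G))}$ for some function $f$. Then ETH fails.*

Let $|\Omega|=2h$. Let $G_h$ be the graph on the $h$-subsets of $\Omega$ in which two sets are adjacent when their union has $h+1$ elements. It is vertex-transitive and has diameter $h$.

We bound its treewidth by a standard argument. Some set of at most $\mathrm{tw}(G_h)+1$ vertices leaves, when removed, components that each contain at most half of all vertices. A uniformly random shortest path between two independent uniform vertices meets this set with probability at least $1/2$. By symmetry, the path visits a given vertex with probability at most $(h+1)/\binom{2h}{h}$. Hence $\mathrm{tw}(G_h)+1\ge\binom{2h}{h}/(2h+2)$. It follows that $\mathrm{tw}(G_h)/\log\mathrm{tw}(G_h)$ is at least a constant multiple of $4^h/h^{5/2}$.

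Take an instance $\mathcal I$ with primal graph $G_h$ and domain $\{0,\dots,N\}$. For each $h$-set $P$, create variables $x_P$ and $\bar x_P$ with this domain. For each $(h+1)$-set $Q$, create a variable $y_Q\in\{0,\dots,(N+1)^{h+1}-1\}$ that indexes the assignments to the $h$-subsets of $Q$.

Let $\alpha_{PQ}(y_Q)$ be the value that this assignment gives to $P\subset Q$. Let $\beta_Q(y_Q)\in\{0,1\}$ indicate whether it violates a constraint between two $h$-subsets of $Q$. With $\delta_P=x_P+\bar x_P-N$, define

$$-F=\sum_Q\beta_Q(y_Q)+\sum_{P\subset Q}\Big[\big(x_P-\alpha_{PQ}(y_Q)\big)^2+2Ny_Q\delta_P\Big]+\Lambda\sum_P\delta_P^2,$$

where $\Lambda=1+2N^2(N+1)^{h+1}(h+1)4^h$ exceeds every possible value of $|\sum_{P\subset Q}2Ny_Q\delta_P|$.

If some $\delta_P\ne0$, then $F<0$. If all $\delta_P=0$, then $F\le0$, with equality exactly when every $y_Q$ agrees with $x$ and violates no constraint. Every edge of $G_h$ lies within some $Q$. So $\max F=0$ if and only if $\mathcal I$ is satisfiable.

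The terms of $-F$ that involve two variables are

$$x_P\cdot2\Lambda\bar x_P,\qquad\bar x_P\cdot2Ny_Q,\qquad x_P\cdot2\big(Ny_Q-\alpha_{PQ}(y_Q)\big).$$

Each second factor is nondecreasing. For the last one, this holds because $0\le\alpha_{PQ}\le N$. Thus $F$ defines a selection problem. Give $x_P$, $\bar x_P$, $y_Q$ the classes $1,2,3$ and the sets $P,P,Q$, respectively. This is a layout.

Proposition 3 gives an instance of (RO) with $M=2h+10$, in which both $|I|$ and $1/\varepsilon$ are at most $|\mathcal I|^{O(h)}$. An algorithm as in part (c) would decide $\mathcal I$ in time $\varphi(2h+10)\,|\mathcal I|^{O(4^h/h^3)}$. Since $4^h/h^3=o(4^h/h^{5/2})$, Marx's theorem implies that ETH fails. ∎
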